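\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent Proof.\quad}
\newcommand{\epf}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\e}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Cutting a Laughlin droplet: the work of cohesion of the one-component plasma on a soft cylinder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modulus squared of a Laughlin state on a cylinder is the Boltzmann factor of a one-component plasma with soft edges. We ask how much free energy it costs to cut such a droplet in two. At coupling $\Gamma=2$ the cost is exactly zero. We prove that for every even $\Gamma\ge4$, and for every sufficiently large real $\Gamma$, the cost in units of $k_BT$ lies between $c\Gamma W$ and $\pi^2\Gamma W/3$. Here the density is one, $c>0$ is an absolute constant, and the perimeter $W$ and the lengths of both pieces must exceed another absolute constant. At these couplings the surface tension, if it exists, is therefore positive and of order $\Gamma$. The conjectured expansion with surface tension proportional to $\log(\Gamma/2)$ fails for all large $\Gamma$. As a step in the proof we show, for every $\Gamma\ge1$, that two large droplets at a large distance $D$ lower their free energy by at least the universal Casimir amount $(\pi/24-o(1))W/D$.
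\end{abstract}

\section{Introduction}

Laughlin's trial state at filling $1/m$ \cite{La83} distributes its particles as a two-dimensional one-component plasma at coupling $\Gamma=2m$. The plasma has soft edges: no wall stops the particles at the boundary of the neutralizing background. We work on a cylinder of perimeter $W$, at background density $\rho_b=1$. For general density, replace $W$ by $W\sqrt{\rho_b}$.

In their study of the edge density, Can, Forrester, T\'ellez and Wiegmann \cite{CFTW} were led to the large $N$ expansion of the free energy
\begin{equation}\label{exp}
\beta F_N=N\beta f+2W\beta\mu+\frac{\pi N}{6W^2}+\mathcal O(1),
\end{equation}
and to a conjecture for the surface tension which they attribute to Lutsyshin,
\begin{equation}\label{conj}
\beta\mu=\frac{2}{3\pi}\log\frac\Gamma2 .
\end{equation}
They confirmed (\ref{conj}) to first order in $\Gamma-2$, and found it accurate to a few percent at $\Gamma=4,6,8$. It remains the prediction quoted in the recent work \cite{SF26}.

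Behind this formula lies a more basic question. Does a soft droplet hold together, and how strongly? Cut a droplet of $M+N$ particles along a circle into neutral droplets of $M$ and $N$ particles, and separate them. The work required is
\begin{equation}\label{Sig}
\Sigma_{M,N}:=\beta F_M+\beta F_N-\beta F_{M+N}.
\end{equation}
This work of cohesion is defined whether or not (\ref{exp}) holds. Even its sign is not evident. The cut destroys correlations, but it also creates two soft edges, where the particles gain entropy by spilling out. At $\Gamma=2$ these effects cancel exactly.

Our main result, Proposition \ref{Pmain}, is that there are absolute constants $c,\Gamma_0,L_0>0$ such that
\begin{equation}\label{main}
c\,\Gamma W\le\Sigma_{M,N}\le\frac{\pi^2}{3}\,\Gamma W
\end{equation}
whenever
\begin{equation}\label{range}
\Gamma\in\{4,6,8,\dots\}\cup[\Gamma_0,\infty),\qquad W,\ M/W,\ N/W\ge L_0 .
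\end{equation}
This covers every fractional Laughlin state, with no assumption on screening or on the phase of the plasma. It follows that (\ref{exp}) and (\ref{conj}) cannot both hold when $\Gamma$ is large. We also find $\Sigma_{M,N}\le0$ for $\Gamma\le1$. The sign for the remaining $\Gamma\ne2$ is not determined here. Nor do we prove that $\mu$ exists, or treat the disk.

The closest earlier results concern even $\Gamma$. Jansen, Lieb and Seiler \cite{JLS} proved that $\Sigma_{M,N}\ge0$, and Jansen \cite[Prop.~5.2]{Ja12} that $\Sigma_{M,N}$ is bounded at fixed $\Gamma$ and $W$. For general $\Gamma$, Armstrong and Serfaty \cite{AS21} bound the boundary correction in a Neumann box by the perimeter, up to a logarithmic factor, without determining its sign. The decay of correlations established by Boursier and Lebl\'e \cite{BL26} concerns high temperature. A non-zero surface tension is an input to the theory of the Laughlin entanglement spectrum in \cite{DRR}.

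Section \ref{S2} expresses $\Sigma_{M,N}$ through the interaction of two droplets. Section \ref{S3} gives inequalities for the edge density at finite $N$, and the upper bound in (\ref{main}). In Section \ref{S4} we show, for $\Gamma\ge1$, that two large droplets a distance $D$ apart gain a free energy of at least $(\pi/24-o(1))W/D$. For even $\Gamma$ an exact inequality limits this gain to $\Sigma_{M,N}+\pi W/(12\Gamma D)$. The two coefficients agree at $\Gamma=2$, and their mismatch at $\Gamma=4,6,\dots$ forces $\Sigma_{M,N}$ to be of order $W$. The growth in $\Gamma$ has another source, the discreteness of the charges, and is obtained in Section \ref{S5}. Two lemmas are proved in the appendices.

\section{The plasma and its two halves}\label{S2}

Write $z=x+iy$ with $x\in\mathbb R/W\mathbb Z$, and let the background occupy $0<y<L=N/W$. The soft cylinder Boltzmann factor is \cite{CFTW}
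\begin{equation}\label{B}
B_N=\Big(\frac W{2\pi}\Big)^{-N\Gamma/2}e^{-\pi\Gamma NL^2/12}\,
e^{-\pi\Gamma\sum_j(y_j-L/2)^2}\prod_{j<k}\Big|2\sin\frac{\pi(z_j-z_k)}W\Big|^\Gamma ,
\end{equation}
with each $y_j$ ranging over $\mathbb R$. We put $Z_N=e^{-\beta F_N}=\frac1{N!}\int B_N$, and write $\mathbb P_N$ and $\langle\cdot\rangle_N$ for the Gibbs measure and its averages. With
$$
w_j=e^{-2\pi iz_j/W},\qquad a_j=\frac{j-1/2}{W},\qquad \Delta(w)=\prod_{j<k}(w_k-w_j),
$$
the factor $B_N$ is a constant multiple of $|\psi|^\Gamma$, where
\begin{equation}\label{psi}
\psi=\Delta(w)\prod_{j=1}^Ne^{-\pi(y_j-a_1)^2}.
\end{equation}

Take independent droplets $z=(z_1,\dots,z_M)$ and $z'=(z_1',\dots,z_N')$, with joint average $\langle\cdot\rangle_{M,N}$. Place the second at $-z'-iD$, so that the two backgrounds face each other across a gap $D\ge0$. For particles inside their own backgrounds, the Coulomb interaction of these two neutral systems is $-\log|\xi_D|$, where
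$$
\xi_D(z,z')=\prod_{j=1}^M\prod_{k=1}^N\big(1-e^{2\pi i(z_j+z_k'+iD)/W}\big).
$$
As in (\ref{B}), we keep this expression for all positions. The interaction free energy is then $-\log\Xi(D)$, with
$$
\Xi(D):=\big\langle|\xi_D|^\Gamma\big\rangle_{M,N}.
$$

\begin{lemma}\label{Lglue}
In the droplet of $M+N$ particles, measure heights from the cut, so that the background is $-N/W<y<M/W$. Then
\begin{equation}\label{glue}
B_{M+N}(z,-z')=B_M(z)B_N(z')|\xi_0(z,z')|^\Gamma .
\end{equation}
Hence $\Xi(0)=\binom{M+N}Me^{\Sigma_{M,N}}$. More generally, for $G\ge0$ symmetric in each group of variables,
\begin{equation}\label{sumS}
\langle G\rangle_{M,N}=e^{\Sigma_{M,N}}\Big\langle\sum_{|S|=M}G(z_S,-z_{S^c})\,|\xi^S|^{-\Gamma}\Big\rangle_{M+N},
\qquad \xi^S:=\prod_{j\in S,\,k\notin S}\Big(1-\frac{w_k}{w_j}\Big).
\end{equation}
\end{lemma}

\pf Put $L=M/W$, $L'=N/W$ and $s=(L-L')/2$. The sines coupling the two groups contribute $|\xi_0|^\Gamma\exp\pi\Gamma(L'\sum y_j+L\sum y_k')$. Now
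\begin{align*}
(y-s)^2-L'y&=(y-L/2)^2+s^2-L^2/4,\\
(y'+s)^2-Ly'&=(y'-L'/2)^2+s^2-L'^2/4 .
\end{align*}
Summed over the particles, the constants give $-WLL'(L+L')/4$. This cancels the term $W((L+L')^3-L^3-L'^3)/12$ coming from the prefactors, and (\ref{glue}) follows. The other statements result from integrating (\ref{glue}), since all subsets $S$ contribute equally. \epf

Our lower bounds use the Gibbs variational principle. Let $\cH(\nu)$ be the relative entropy of a probability measure $\nu$ with respect to $\mathbb P_N$. If $\nu$ is carried by a set $\Omega$, then
\begin{equation}\label{gibbs}
\log\langle\chi_\Omega\,e^{\Phi}\rangle_N\ge\E_\nu\Phi-\cH(\nu),
\end{equation}
where $\chi_\Omega$ is the indicator of $\Omega$. We write $\chi_{>h}$ for the indicator that all particles being averaged over have height greater than $h$. A measure is called invariant if a common translation of the $x_j$ preserves it.

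\section{Exact inequalities at the edge}\label{S3}

\subsection{Compressing the edge}

Label the particles by increasing height, fix $J\le N$, and condition on $z_{J+1},\dots,z_N$. Completing squares in (\ref{psi}), as in \cite[eq.~(3)]{Ja12}, shows that the density of $y_1<\dots<y_J$ is proportional to
$$
P(y)=I(y)\,e^{-\pi\Gamma\sum_{j\le J}(y_j-a_j)^2},\qquad
I(y)=\int\prod_{j\le J}\prod_{k>j}\Big|1-\frac{w_j}{w_k}\Big|^\Gamma dx_1\cdots dx_J .
$$

\begin{lemma}\label{Lcomp}
Let $T$ be a $C^1$ map of $\mathbb R$ with $T(y)\ge y$ and $0<T'\le1$, applied to each of $y_1,\dots,y_J$. Then
\begin{equation}\label{comp}
\log\frac{P(y)}{P(Ty)}\le\pi\Gamma\sum_{j\le J}\big((Ty_j-a_j)^2-(y_j-a_j)^2\big).
\end{equation}
Consequently, if $g\in C^2$ is convex and non-increasing with $g''<2\pi$,
\begin{equation}\label{expm}
\Big\langle\exp\sum_j\Big[\Gamma g-\frac{\Gamma g'^2}{4\pi}+\log\Big(1-\frac{g''}{2\pi}\Big)\Big](y_j)\Big\rangle_N
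\le\exp\Big(\Gamma\sum_jg(a_j)\Big).
\end{equation}
\end{lemma}

\pf Multiply $w_1,\dots,w_l$ by $\lambda\in\mathbb C$, where $l\le J$. The integrand of $I$ is subharmonic in $\lambda$, and the integral depends only on $|\lambda|$. It is therefore non-decreasing in $|\lambda|$. So raising $y_1,\dots,y_l$ by a common amount cannot decrease $I$. The displacements $Ty_j-y_j$ are non-negative and non-increasing in $j$, so they can be composed from such moves. Thus $I(Ty)\ge I(y)$, which is (\ref{comp}).

For (\ref{expm}) take $J=N$ and $T(y)=y-g'(y)/2\pi$. By convexity,
$$
\pi\big((Ty-a)^2-(y-a)^2\big)=g'(y)(a-y)+\frac{g'(y)^2}{4\pi}\le g(a)-g(y)+\frac{g'(y)^2}{4\pi}.
$$
Insert this and (\ref{comp}) in $\int P(Ty)\prod_jT'(y_j)\,dy\le\int P(y)\,dy$, where both integrals are over ordered heights. \epf

\begin{prop}\label{Pupper}
For all $M,N\ge1$ and $W>0$ we have $\Sigma_{M,N}\le0$ if $0<\Gamma\le1$, and $\Sigma_{M,N}\le\pi^2\Gamma W/3$ if $\Gamma\ge1$.
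\end{prop}

\pf The Laplace expansion
$$
\Delta(w)=\sum_{|S|=M}\pm\Delta(w_{S^c})\Delta(w_S)\prod_{j\in S}w_j^N
$$
gives $\sum_S|\xi^S|^{-1}\ge1$. If $\Gamma\le1$ then also $\sum_S|\xi^S|^{-\Gamma}\ge1$, and (\ref{sumS}) with $G=1$ proves the first claim.

Let $\Gamma\ge1$. The numbers $\pi_S=\prod_{j\in S}(1+e^{-y_j})^{-1}\prod_{k\notin S}(1+e^{y_k})^{-1}$ have sum at most one, so $|\xi^S|^{-1}\ge\pi_S$ for some $S$. Choose $G$ in (\ref{sumS}) so that $G(z_S,-z_{S^c})=\pi_S^{-\Gamma}$. With $u(y)=\log(1+e^{-y})$ this gives
$$
e^{\Sigma_{M,N}}\le\big\langle e^{\Gamma\sum_ju(y_j)}\big\rangle_M\big\langle e^{\Gamma\sum_ju(y_j)}\big\rangle_N .
$$
We have $u'^2\le u$ and $u''\le\min(u,1/4)$. For $g=2u$ the square bracket in (\ref{expm}) is therefore at least $(2\Gamma-\Gamma/\pi-2/\pi)u\ge\Gamma u$. Finally $\sum_jg(a_j)\le W\int_0^\infty g=\pi^2W/6$ by convexity. \epf

\subsection{The edge density}

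Let $\rho(y)$ be the one-body density of $\mathbb P_N$, and $\hat\rho(t)=\int\rho(y)e^{-ty}dy$. For a step profile on $y>0$ this transform would equal $1/t$.

\begin{lemma}\label{Ldens}
For $\Gamma\ge1$ and $0<t\le\sqrt\Gamma$,
\begin{equation}\label{dens}
\exp\Big(\frac{t^2}{2\pi\Gamma}-\frac{t^2}{4\pi}\Big)\frac{1-e^{-tN/W}}{2W\sinh(t/2W)}
\le\hat\rho(t)\le\frac1{t\,(1-t^2/2\pi\Gamma)}\le\frac{6}{5t}.
\end{equation}
\end{lemma}

\pf Let $g$ be convex and non-increasing with $g''$ bounded. Apply (\ref{expm}) to $\e g$, use Jensen's inequality, and let $\e\to0$. This gives
$$
\Big\langle\sum_j\big(g-g''/2\pi\Gamma\big)(y_j)\Big\rangle_N\le\sum_jg(a_j).
$$
Take $g=e^{-ty}$, continued quadratically to $y<-n$, and let $n\to\infty$ by dominated convergence. Since $\sum_je^{-ta_j}\le W/t$, the upper bound follows.

Expanding the determinant shows that $\sum_j\Delta(w_1,\dots,\lambda w_j,\dots,w_N)=\sum_{n<N}\lambda^n\Delta(w)$. Take $\lambda=e^{-t/W}$, and let $\tau_j$ replace $y_j$ by $y_j-t/2\pi$. In terms of (\ref{psi}) the identity reads
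$$
\sum_je^{-ty_j}\,\tau_j\psi=e^{-t^2/4\pi}\Big(\sum_je^{-ta_j}\Big)\psi .
$$
Take absolute values, multiply by $|\psi|^{\Gamma-1}$ and integrate. H\"older's inequality and a shift of $y_j$ give
$$
\int e^{-ty_j}|\psi|^{\Gamma-1}|\tau_j\psi|\le e^{-t^2/2\pi\Gamma}\int e^{-ty_j}|\psi|^\Gamma .
$$
Summing over $j$ and evaluating the geometric series yields the lower bound. \epf

The double layer discussed in \cite{CFTW} corresponds to $t\hat\rho(t)\approx1+(1-\Gamma/4)t^2/2\pi\Gamma$ for a large droplet. The two bounds replace the factor $1-\Gamma/4$ by $1-\Gamma/2$ and by $1$.

\subsection{Inserting a wall}

\begin{lemma}\label{Lwall}
Let $\Gamma\ge1$, $h\ge0$ and $y_0=\Gamma^{-1/2}-h$. There is an invariant probability measure $\nu$ on configurations in $y>-h$, under which the particles in $y\ge y_0$ have the same joint law as under $\mathbb P_N$. Its entropy and its one-body density $\sigma$ satisfy
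\begin{equation}\label{wall}
\cH(\nu)\le\frac{11W}{\sqrt\Gamma}\,e^{-h\sqrt\Gamma},\qquad
0\le\hat\rho(t)-\hat\sigma(t)\le\frac4{\sqrt\Gamma}\quad(0<t\le\sqrt\Gamma).
\end{equation}
\end{lemma}

\pf Let $T(y)=y$ for $y\ge y_0$, and $T(y)=-h+\Gamma^{-1/2}e^{\sqrt\Gamma(y-y_0)}$ for $y<y_0$. Sample from $\mathbb P_N$ and keep the particles in $y\ge y_0$. Apply $T$ to the heights of the others, and redraw their $x$ coordinates from the conditional Gibbs law. This defines $\nu$.

For $y<y_0$ we have $y\le Ty\le\Gamma^{-1/2}$. Since $a_j>0$,
$$
(Ty-a_j)^2-(y-a_j)^2\le(Ty)^2-y^2\le1/\Gamma .
$$
The chain rule for relative entropy and (\ref{comp}) now give
\begin{align*}
\cH(\nu)=\Big\langle\log\frac{P(y)}{P(Ty)\prod_jT'(y_j)}\Big\rangle_N
&\le\Big\langle\sum_{y_j<y_0}\big(\pi+\sqrt\Gamma(y_0-y_j)\big)\Big\rangle_N\\
&\le\pi e^{y_0\sqrt\Gamma}\,W\hat\rho(\sqrt\Gamma).
\end{align*}
Also $0\le\hat\rho(t)-\hat\sigma(t)\le\int_{y<y_0}\rho\,e^{-ty}dy\le e\,\hat\rho(\sqrt\Gamma)$. Both claims follow from (\ref{dens}). \epf

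\section{The attraction between two droplets}\label{S4}

\subsection{Introductory remarks}

Put $k_n=2\pi n/W$, $p_n=\sum_je^{ik_nz_j}$ and $X_n=(\Gamma/2n)^{1/2}p_n$, with primes for the second droplet. When all heights exceed $-D/2$,
\begin{equation}\label{modes}
\Gamma\log|\xi_D|=-2\re\sum_{n\ge1}e^{-k_nD}X_nX_n' .
\end{equation}
The Gaussian fluctuation formula used in \cite{CFTW} treats the $X_n$ as independent standard complex Gaussians. It predicts
$$
\log\Xi(D)\approx-\sum_{n\ge1}\log(1-e^{-2k_nD})\approx\frac{\pi W}{24D}.
$$
This is the classical Casimir attraction between conductors. See \cite{JS04} for its derivation in the Debye--H\"uckel limit and at a free fermion point, and \cite{BM05} for three dimensions. We prove it as a lower bound, by correlating the two systems in a trial state. Lieb and Thirring \cite{LT86} used that strategy for van der Waals forces between atoms.

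\subsection{Displacements with one-sided spectrum}

Displacing the particles along a vector field is a standard way to study fluctuations \cite{LS18,BBNY}. The difficulty is usually to control the change in the pair energy. For the following fields that change has a sign.

\begin{lemma}\label{Lchiral}
Let $\nu$ and $\sigma$ be as in Lemma \ref{Lwall}. Let $v(z)=\sum_{n=1}^{n_1}v_n(y)e^{-ik_nx}$ be smooth and bounded on $y>-h$, with Jacobian matrix of operator norm $|\nabla v|\le1/2$. The image $\nu_v$ of $\nu$ under $z_j\mapsto z_j+v(z_j)$ satisfies
\begin{equation}\label{chiral}
\cH(\nu_v)\le\cH(\nu)+\int\Big(\frac{\pi\Gamma}2|v|^2+2|\nabla v|^2\Big)\sigma(y)\,dx\,dy .
\end{equation}
\end{lemma}

\pf The map $z\mapsto z+v(z)$ is injective, so
$$
\cH(\nu_v)-\cH(\nu)=\E_\nu\Big[\log\frac{B_N(z)}{B_N(z+v)}-\sum_j\log\det(1+\nabla v(z_j))\Big].
$$
By invariance we may replace $v(z)$ by $v(z-\theta)$ and average over $\theta\in[0,W]$. For fixed $z$, the function $v(z-\theta)$ is a polynomial in $\lambda=e^{2\pi i\theta/W}$ that vanishes at $\lambda=0$.

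The logarithm of each pair factor in $B_N(z+v)$ is thus subharmonic in $\lambda$. Its average is at least its value at $\lambda=0$, so the pair terms contribute a non-positive amount. Both $v$ and $v^2$ have mean zero, so the average of $(y-L/2+\operatorname{Im}v)^2-(y-L/2)^2$ equals that of $|v|^2/2$. Lastly $\log\det(1+\nabla v)\ge\operatorname{tr}\nabla v-2|\nabla v|^2$, and $\operatorname{tr}\nabla v$ has mean zero. \epf

These displacements can prescribe the means of the $X_n$ at the Gaussian cost. Fix $\Gamma\ge1$ and $0<\delta<K$, and consider the limit
\begin{equation}\label{lim}
D\to\infty,\qquad \ell:=W/D\to\infty,\qquad \min(M,N)/(WD)\to\infty .
\end{equation}
Put $\kappa_n=k_nD=2\pi n/\ell$ and $\mathcal I=\{n:\delta\le\kappa_n\le K\}$. Define the compact convex set
$$
\cB=\{\alpha\in\mathbb C^{\mathcal I}:\|Y_\alpha\|_\infty\le D\},\qquad
Y_\alpha(x)=\frac1\ell\sum_{n\in\mathcal I}\sqrt n\,\alpha_ne^{-i\kappa_nx}.
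$$

\begin{lemma}\label{Lresp}
Sufficiently far along the limit (\ref{lim}), for either droplet and every $\alpha\in\cB$, there is a probability measure $\nu^\alpha$ on configurations in $y>-D/2$ such that
$$
\E_{\nu^\alpha}X_n=\begin{cases}\alpha_n,&n\in\mathcal I,\\0,&0<\kappa_n<\delta,\end{cases}
\qquad\quad\cH(\nu^\alpha)\le A|\alpha|^2+o(\ell).
$$
Here $1\le A=1+o(1)$, and both error terms are independent of $\alpha$.
\end{lemma}

The proof is in Appendix \ref{AA}.

\subsection{The universal lower bound}

\begin{prop}\label{Pcas}
Let $\Gamma\ge1$ and $\e>0$. There is $D_0=D_0(\Gamma,\e)$ such that
\begin{equation}\label{cas}
\log\Xi(D)\ge\Big(\frac\pi{24}-\e\Big)\frac WD
\end{equation}
whenever $D$, $W/D$, $M/(WD)$ and $N/(WD)$ are all at least $D_0$.
\end{prop}

\pf It suffices to show that $\liminf\ell^{-1}\log\Xi(D)\ge\pi/24$ in the limit (\ref{lim}).

Restrict both droplets to $y>-D/2$, so that (\ref{modes}) applies. Translate the first droplet by a random amount with characteristic function $(1-|k|D/K)_+$, which does not change the average. Jensen's inequality for this translation gives
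\begin{equation}\label{fej}
\Xi(D)\ge\Big\langle\chi_{>-D/2}\,e^{-2\re\sum_nc_nX_nX_n'}\Big\rangle_{M,N},\qquad
c_n=e^{-\kappa_n}(1-\kappa_n/K)_+ .
\end{equation}
For any coefficients $\eta_n$ vanishing when $\kappa_n>K$, Lemma \ref{Lresp} and (\ref{gibbs}) show that either droplet satisfies
\begin{equation}\label{leg}
\Big\langle\chi_{>-D/2}\,e^{2\re\sum_n\eta_nX_n}\Big\rangle\ge e^{-o(\ell)}\max_{\alpha\in\cB}e^{Q(\alpha)},
\quad Q(\alpha)=2\re\sum_{n\in\mathcal I}\eta_n\alpha_n-A|\alpha|^2 .
\end{equation}
Let $\alpha^*$ be the maximizer. Since $\cB$ is convex, $Q(\alpha)\le Q(\alpha^*)-A|\alpha-\alpha^*|^2$ on $\cB$. Integration then gives
\begin{equation}\label{hs}
\max_{\cB}e^{Q}\ge\Big(\frac A\pi\Big)^{|\mathcal I|}\int_{\cB}e^{Q(\alpha)}d\alpha .
\end{equation}

Apply (\ref{leg}) and (\ref{hs}) to the first droplet in (\ref{fej}), with $\eta_n=-c_nX_n'$. The exponent is now linear in $X'$. For each $\alpha$ apply (\ref{leg}) to the second droplet, with $\eta_n=-c_n\alpha_n$ and trial point $\alpha_n'=-c_n\bar\alpha_n/A$. Discarding those $\alpha$ for which $\alpha'\notin\cB$, we obtain
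\begin{equation}\label{prod}
\Xi(D)\ge e^{-o(\ell)}\Pr(\alpha\in\cB,\ \alpha'\in\cB)\prod_{n\in\mathcal I}\Big(1-\frac{c_n^2}{A^2}\Big)^{-1}.
\end{equation}
In the probability, the $\alpha_n$ are independent centred complex Gaussians of variance $(A-c_n^2/A)^{-1}\le(1-e^{-2\delta})^{-1}$.

The variances of $Y_\alpha(x)$ and $Y_{\alpha'}(x)$ are bounded. By Bernstein's inequality, the supremum of each modulus is at most twice its maximum on a grid of spacing at most $1/K$. So the event in (\ref{prod}) holds once $\mathcal O(\ell)$ centred real Gaussian variables of bounded variance all lie in $[-D/4,D/4]$. Each of these conditions has probability $1-o(1)$. \v{S}id\'ak's inequality \cite{Si67} states that $\Pr(\bigcap_i\{|U_i|\le t_i\})\ge\prod_i\Pr(|U_i|\le t_i)$ for centred jointly Gaussian $U_i$. The probability in (\ref{prod}) is therefore $e^{-o(\ell)}$.

The logarithm of the product is a Riemann sum, and hence
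$$
\liminf\frac1\ell\log\Xi(D)\ge-\frac1{2\pi}\int_\delta^K\log\big(1-e^{-2\kappa}(1-\kappa/K)^2\big)\,d\kappa .
$$
The right hand side increases to $\pi/24$ as $\delta\to0$ and $K\to\infty$. \epf

\subsection{An exact upper bound for even $\Gamma$}

\begin{prop}\label{Peven}
Let $\Gamma=2m$ with $m$ a positive integer, and put $r=e^{-2\pi\Gamma D/W}$. For all $M,N,W$ and $D>0$,
\begin{equation}\label{even}
\Xi(D)\le e^{\Sigma_{M,N}}\prod_{j=1}^N\frac{1-r^{M+j}}{1-r^j}
\le\exp\Big(\Sigma_{M,N}+\frac{\pi W}{12\Gamma D}\Big).
\end{equation}
\end{prop}

\pf In the joined droplet let $w_1,\dots,w_N$ belong to the lower group. Put $n=M+N$ and $q=e^{-4\pi D/W}$. By (\ref{glue}), passing from $\Xi(0)$ to $\Xi(D)$ replaces $|\Delta(w)|^{2m}$ in $B_n$ by
$$
q^{-mN(N-1)/2}\,\big|\Delta(\sqrt q\,w_1,\dots,\sqrt q\,w_N,w_{N+1},\dots,w_n)\big|^{2m}.
$$
Expand $\Delta^m$ in monomials $w^\lambda$. These are orthogonal under integration over the $x_j$. Thus $\Xi(D)/\Xi(0)$ is the mean of $q^{\lambda_1+\dots+\lambda_N-mN(N-1)/2}$ under a permutation invariant probability distribution on the exponents $\lambda$ that occur. Symmetrizing and using Lemma \ref{Lglue},
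$$
\Xi(D)=e^{\Sigma_{M,N}}\,q^{-mN(N-1)/2}\;\E\,e_N(q^{\lambda_1},\dots,q^{\lambda_n}),
$$
where $e_N$ is the elementary symmetric polynomial.

Each $\lambda$ is a sum of $m$ permutations of $(0,1,\dots,n-1)$. It therefore lies in the convex hull of the permutations of $(0,m,\dots,m(n-1))$; this is the admissibility condition of \cite{DGIL}. The function $e_N(q^{\lambda_1},\dots,q^{\lambda_n})$ is symmetric and convex in $\lambda$, so it is at most
$$
e_N(1,r,\dots,r^{n-1})=r^{N(N-1)/2}\prod_{j=1}^N\frac{1-r^{M+j}}{1-r^j}.
$$
This proves the first inequality. The second follows from $-\sum_{j\ge1}\log(1-e^{-\tau j})\le\pi^2/6\tau$. \epf

Letting $D\to\infty$ recovers the bound $\Sigma_{M,N}\ge0$ of \cite{JLS}. For $m=1$ the first inequality is an equality. This gives $\Sigma_{M,N}=0$ at $\Gamma=2$, and shows that the constant $\pi/24$ in (\ref{cas}) is attained there.

\begin{cor}\label{Ceven}
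For each even $\Gamma\ge4$ there are $c_\Gamma,L_\Gamma>0$ such that $\Sigma_{M,N}\ge c_\Gamma W$ whenever $W,\,M/W,\,N/W\ge L_\Gamma$.
\end{cor}

\pf Compare (\ref{cas}) with (\ref{even}), taking $\e=\pi/96$ and $D=D_0$. Since $\pi/(12\Gamma)\le\pi/48$, we may take $c_\Gamma=\pi/(96D_0)$ and $L_\Gamma=D_0^2$. \epf

\section{The work of cohesion at strong coupling}\label{S5}

\subsection{The field outside a droplet}

The Casimir term is thermal, and does not grow with $\Gamma$. To gain an amount of order $\Gamma$ we use the field that point charges produce outside the droplet even at zero temperature.

In this subsection and the next, $\Gamma\ge2500$ and $M,N\ge W\ge1$. We write $\nu,\nu'$ for the measures of Lemma \ref{Lwall} with $h=0$ for the two droplets. By (\ref{dens}), $\hat\rho(1)\ge1/2$. The regions $y<1/50$ and $y>8$ contribute at most $e\hat\rho(50)+e^{-4}\hat\rho(1/2)<1/6$ to $\hat\rho(1)$. So for either droplet
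\begin{equation}\label{mass}
\int_{1/50}^8\sigma(y)\,dy=\int_{1/50}^8\rho(y)\,dy\ge\frac13 .
\end{equation}
For complex valued $\varphi\in C_c^\infty(0,\infty)$, define a filtered field of the second droplet by
$$
G_\varphi(x)=\frac{2\pi}W\sum_{n\ge1}\varphi(k_n)\,p_n'\,e^{ik_nx}.
$$

\begin{lemma}\label{Ldisc}
Along any sequence with $\Gamma\to\infty$, $W\to\infty$ and $N\ge W$, there is some $\varphi$ for which $\E_{\nu'}|G_\varphi(0)|$ does not tend to zero.
\end{lemma}

The proof is in Appendix \ref{AB}.

\subsection{Polarizing the opposite edge}

We use the following standard bound on Fourier multipliers, here and in Appendix \ref{AA}.
\begin{quote}
(M)\quad A multiplier $\phi(k)$ supported in a fixed compact set has norm at most $C\|\phi\|_{C^2}$ on $L^2$ and on $L^\infty$ of a circle, uniformly in the length of the circle.
\end{quote}
Indeed, its kernel is the periodization of the Fourier transform of $\phi$, and this transform is bounded by $C\|\phi\|_{C^2}(1+x^2)^{-1}$.

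\begin{lemma}\label{Lpol}
For each $\varphi$ there are $C_\varphi,\e_\varphi>0$, depending only on $\varphi$, such that for $0<\e\le\e_\varphi$
\begin{equation}\label{pol}
\frac{\Sigma_{M,N}}{\Gamma W}\ge\frac\e2\,\E_{\nu'}|G_\varphi(0)|-C_\varphi\e^2-22\,\Gamma^{-3/2}.
\end{equation}
\end{lemma}

\pf Take $G=\chi_{>0}|\xi_0|^\Gamma$ in (\ref{sumS}). At most one $S$ contributes for any configuration, so
\begin{equation}\label{hard}
e^{\Sigma_{M,N}}\ge\big\langle\chi_{>0}|\xi_0|^\Gamma\big\rangle_{M,N}.
\end{equation}
Fix $z'$ in $y>0$. Then $\log|\xi_0|=\re\sum_j\Phi(z_j)$, where $\Phi(z)=-\sum_{n\ge1}n^{-1}p_n'e^{ik_nz}$ is holomorphic in $y>0$.

Fix a smooth $\vartheta\ge0$, equal to one on $[1/50,8]$ and supported in $[1/100,9]$. With $\sigma$ the density of $\nu$, put $s(k)=\int\sigma\vartheta e^{-ky}dy$. By (\ref{mass}), (\ref{wall}) and (\ref{dens}), the $C^2$ norm of $\varphi/s$ is bounded in terms of $\varphi$ alone. Let $u(x)=\sum_nu_ne^{-ik_nx}$ be a function of modulus one with $uG_\varphi=|G_\varphi|$, and set
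$$
v(z)=i\e\,\vartheta(y)\sum_{n\ge1}\frac{\varphi(k_n)}{s(k_n)}\,u_ne^{-ik_nx}.
$$
By (M), $|v|+|\nabla v|\le C_\varphi\e$. For small $\e$ the displacements $\lambda v$, $|\lambda|\le1$, keep the particles in $y>0$. Lemma \ref{Lchiral} gives, for every real $\gamma$,
$$
\cH(\nu_{e^{i\gamma}v})\le11W\Gamma^{-1/2}+C_\varphi\e^2\Gamma W .
$$

Apply (\ref{gibbs}) with each of these measures, and average over $\gamma$ with weight $(1+\cos\gamma)/2\pi$. This removes all non-linear terms, because
$$
\int_0^{2\pi}\Phi(z+e^{i\gamma}v)\,(1+\cos\gamma)\frac{d\gamma}{2\pi}=\Phi(z)+\frac12v\,\Phi'(z).
$$
Now $\int\sigma\Phi\,dx\,dy=0$, while
$$
\int\sigma v\,\Phi'\,dx\,dy=2\pi\e\sum_n\varphi(k_n)u_np_n'=\e\int_0^W|G_\varphi|\,dx .
$$
Therefore
$$
\log\big\langle\chi_{>0}|\xi_0|^\Gamma\big\rangle_M\ge\frac{\e\Gamma}2\int_0^W|G_\varphi|\,dx-C_\varphi\e^2\Gamma W-\frac{11W}{\sqrt\Gamma}.
$$
Insert this in (\ref{hard}), and apply (\ref{gibbs}) to the second droplet with the invariant measure $\nu'$. \epf

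\subsection{The main estimate and the surface tension}

\begin{prop}\label{Pmain}
There are absolute constants $c,\Gamma_0,L_0>0$ with the following property. If $\Gamma$ is an even integer at least $4$, or a real number at least $\Gamma_0$, and if $W,\,M/W,\,N/W\ge L_0$, then
$$
c\,\Gamma W\le\beta F_M+\beta F_N-\beta F_{M+N}\le\frac{\pi^2}3\,\Gamma W .
$$
\end{prop}

\pf The upper bound is Proposition \ref{Pupper}. Suppose that $\limsup\Sigma_{M,N}/(\Gamma W)\le0$ along a sequence with $\Gamma,W\to\infty$ and $M,N\ge W$. Then (\ref{pol}) gives $\limsup\E_{\nu'}|G_\varphi(0)|\le2C_\varphi\e$ for every $\varphi$ and all small $\e$. This contradicts Lemma \ref{Ldisc}. So there are $c,\Gamma_0,W_0>0$ such that the lower bound holds for $\Gamma\ge\Gamma_0$ and $M,N\ge W\ge W_0$. Corollary \ref{Ceven} covers the finitely many even couplings in $[4,\Gamma_0)$. \epf

\begin{cor}\label{Cfinal}
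Let $\Gamma$ be as in Proposition \ref{Pmain}.

(i) For $W\ge L_0$ the limit $\beta f_W=\lim_{N\to\infty}\beta F_N/N$ exists. For all $N\ge L_0W$,
\begin{equation}\label{excess}
c\,\Gamma W\le\beta F_N-N\beta f_W\le\frac{\pi^2}3\,\Gamma W .
\end{equation}

(ii) Suppose that (\ref{exp}) holds as $W\to\infty$ with $N/W^2$ fixed, even with a remainder $o(W)$. Then
$$
\frac c2\,\Gamma\le\beta\mu\le\frac{\pi^2}6\,\Gamma .
$$
In particular, the expansion (\ref{exp}) with the value (\ref{conj}) is false for all sufficiently large $\Gamma$.
\end{cor}

\pf By Proposition \ref{Pupper}, $\beta F_N-\pi^2\Gamma W/3$ is superadditive in $N$. Fekete's lemma gives the limit, possibly $+\infty$, and the upper bound in (\ref{excess}). Iterating Proposition \ref{Pmain} gives $\beta F_{kN}\le k\beta F_N-(k-1)c\Gamma W$. Dividing by $k$ and letting $k\to\infty$ shows that the limit is finite, and gives the lower bound.

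For (ii), take $N=W^2$. The expansion gives $\Sigma_{N,N}=2W\beta\mu+o(W)$. \epf

Two further consequences may be noted. Dividing (\ref{main}) by $\Gamma$ and letting $\Gamma\to\infty$ shows that, for $W,\,M/W,\,N/W\ge L_0$, the cut raises the ground state energy by at least $cW$. For even $\Gamma\ge4$, the exponential of the middle term in (\ref{excess}) converges as $N\to\infty$ to the mean length of the renewal blocks of \cite{JLS}. That length was shown to be finite in \cite[Th.~5.1]{Ja12}. By (\ref{excess}) its logarithm is of order $\Gamma W$ for $W\ge L_0$.

The constants $c$ and $\Gamma_0$ come from a compactness argument and are not explicit. There is thus no conflict with the numerical accuracy of (\ref{conj}) at $\Gamma=4,6,8$. We expect a lower bound of order $W$ for every real $\Gamma>2$. Proposition \ref{Pcas} already holds in that range, so it would suffice to extend (\ref{even}) to non-integer $m>1$. We have not been able to do this.

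\appendix
\makeatletter
\def\@seccntformat#1{Appendix\ \csname the#1\endcsname\quad}
\makeatother

\section{}\label{AA}

Here we prove Lemma \ref{Lresp}. Constants may depend on $\Gamma$, $\delta$ and $K$.

Take $\nu,\sigma$ from Lemma \ref{Lwall} with $h=D/4$, so that $\cH(\nu)=o(\ell)$. By (\ref{dens}) and (\ref{wall}), for every $\kappa>0$,
$$
R(\kappa):=2\kappa\int_{-1/4}^\infty\sigma(Ds)e^{-2\kappa s}ds=\frac{2\kappa}D\,\hat\sigma\Big(\frac{2\kappa}D\Big)\longrightarrow1 .
$$
These functions are analytic and locally uniformly bounded in $\re\kappa>0$. By Vitali's theorem the convergence holds with all derivatives on compact subsets of $(0,\infty)$.

Let $V$ be the space of $\ell$-periodic functions $f(x)=\sum_\kappa f_\kappa e^{-i\kappa x}$ with frequencies $\kappa\in[\delta,2K]$. For $f\in V$ put $f^{[s]}(x)=f(x-is)$, and consider the displacement $v(z)=Df(\bar z/D)$. Expanding $e^{ik_nv}$ gives, with $\kappa=\kappa_n$,
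\begin{equation}\label{A1}
\E_{\nu_v}p_n=D^2\ell\Big(\frac i2R(\kappa)f_\kappa+\mathcal N(f)_\kappa\Big),
\end{equation}
where
$$
\mathcal N(f)_\kappa=\sum_{j\ge2}\frac{(i\kappa)^j}{j!}\int_{-1/4}^\infty\sigma(Ds)\,e^{-\kappa s}\big((f^{[s]})^j\big)_\kappa\,ds .
$$
All frequencies of $f$ have the same sign, so $\mathcal N(f)_\kappa=0$ for $\kappa<2\delta$.

Fix a smooth multiplier $\Pi$ equal to one on $[\delta,K]$ and supported in $[\delta/2,2K]$. We apply (M) for $s\ge-1/4$, in both $L^2$ and $L^\infty$. The map $f\mapsto f^{[s]}$ has norm at most $Ce^{-\delta s/4}$ on $V$. The multiplier $\Pi R^{-1}\kappa^je^{-\kappa s}$ has norm at most $C^je^{-\delta s/4}$. Moreover $\int\sigma(Ds)e^{-\delta s/4}ds\le C$. Summing over $j$, we find for $f,g\in V$ of supremum norm at most one, and $p=2,\infty$,
\begin{equation}\label{A2}
\big\|\Pi R^{-1}(\mathcal N(f)-\mathcal N(g))\big\|_p\le C\max(\|f\|_\infty,\|g\|_\infty)\,\|f-g\|_p .
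\end{equation}

Given $\alpha\in\cB$, set $b=-2i\sqrt{2/\Gamma}\,D^{-2}Y_\alpha$, so that $\|b\|_\infty\le3/D$. By (\ref{A2}), for large $D$ the map
$$
f\longmapsto\Pi R^{-1}\big(b+2i\mathcal N(f)\big)
$$
is a contraction of a ball $\|f\|_\infty\le C/D$ in $V$. Let $f$ be its fixed point. For $0<\kappa_n\le K$, equation (\ref{A1}) gives $\E_{\nu_v}p_n=\frac i2D^2\ell\,b_{\kappa_n}$. These are the required means of the $X_n$.

On $y>-D/4$ we have $|v|\le C$ and $|\nabla v|\le C/D$. So $\nu^\alpha:=\nu_v$ is carried by $y>-D/2$, and Lemma \ref{Lchiral} applies. The case $p=2$ of (\ref{A2}), together with $R\to1$, gives $\|f-b\|_2=o(1)\|b\|_2$ uniformly in $\alpha$. Therefore
$$
\frac{\pi\Gamma}2\int\sigma|v|^2=\frac{\pi\Gamma}4D^4\ell\sum_\kappa\frac{R(\kappa)}\kappa|f_\kappa|^2
=(1+o(1))\frac{\pi\Gamma}4D^4\ell\sum_\kappa\frac{|b_\kappa|^2}\kappa=(1+o(1))|\alpha|^2 .
$$
Since $\int\sigma|\nabla v|^2\le(2K/D)^2\int\sigma|v|^2$, the gradient term in (\ref{chiral}) is $o(1)|\alpha|^2$. \epf

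\section{}\label{AB}

Here we prove Lemma \ref{Ldisc}. Let $\omega$ be a configuration drawn from $\nu'$, extended periodically to the upper half plane.

We first show that the box $\Lambda=[0,1]\times[1/50,8]$ is occupied with probability bounded away from zero. The argument is a separation estimate of the kind used in \cite{Am18,Th24}. Call a particle crowded if another lies within distance $1/10$. Regard $\psi$ as a function of one particle $z$. Its Vandermonde factor is entire, and vanishes at the other particles. If $z$ is crowded, Jensen's formula on the unit circle about $z$ gives
$$
\log|\psi(z)|\le\frac\pi2-\log10+\int_0^{2\pi}\log|\psi(z+e^{i\gamma})|\,\frac{d\gamma}{2\pi}.
$$
Since $e^{\pi/2}<5$, it follows that $|\psi(z)|^\Gamma\le2^{-\Gamma}\int|\psi(z+e^{i\gamma})|^\Gamma d\gamma/2\pi$. Integrating over the other particles, the expected number of crowded particles in $\Lambda$ under $\mathbb P_N$ is at most $2^{-\Gamma}\int_{-1}^9\rho\,dy$. This tends to zero by (\ref{dens}).

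By (\ref{mass}), the expected number of uncrowded particles in $\Lambda$ is eventually at least $1/4$. Their number never exceeds an absolute constant. The configurations in $\Lambda$ have the same law under $\mathbb P_N$ and $\nu'$, so
\begin{equation}\label{B1}
\liminf\Pr(\omega\cap\Lambda\ne\emptyset)>0 .
\end{equation}

Next, (\ref{dens}) and (\ref{wall}) with $t=1/r$ give
\begin{equation}\label{B2}
\E\,\#\{z\in\omega:|z|\le r\}\le Cr^2\qquad(r\ge1).
\end{equation}
Along a subsequence $\omega$ therefore converges in law, in the vague topology, to a point process $\omega_\infty$ on the closed half plane, with multiple points allowed. The limit also satisfies (\ref{B2}). Since $\Lambda$ is compact, (\ref{B1}) shows that $\omega_\infty$ is non-empty with positive probability.

Suppose that $\E_{\nu'}|G_\varphi(0)|\to0$ for every $\varphi$. By Poisson summation,
$$
G_\varphi(0)=\sum_{z\in\omega}F_\varphi(z),\qquad F_\varphi(z)=\int_0^\infty\varphi(k)e^{ikz}dk .
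$$
Three integrations by parts show that, for $y\ge0$,
\begin{equation}\label{B3}
|F_\varphi(z)|\le C\big(\|\varphi\|_1+\|\varphi'''\|_1\big)(1+|z|)^{-3}.
\end{equation}
By (\ref{B2}) and (\ref{B3}) the tails of the sums are uniformly small in mean. Passing to the limit, $\sum_{z\in\omega_\infty}F_\varphi(z)=0$ almost surely for each $\varphi$.

The same two bounds extend this to limits of such $\varphi$ in the norm appearing in (\ref{B3}). One such limit is $\varphi(k)=k^3e^{ik\zeta}$ with $\operatorname{Im}\zeta>0$, for which $F_\varphi(z)=6(z+\zeta)^{-4}$. Thus, almost surely,
$$
\sum_{z\in\omega_\infty}\frac1{(z+\zeta)^4}=0
$$
for all $\zeta$ in a countable dense subset of the upper half plane. By (\ref{B2}) the sum is almost surely meromorphic in $\zeta\in\mathbb C$, so it vanishes identically. But it has a pole at $-z$ for every $z\in\omega_\infty$. Hence $\omega_\infty$ is almost surely empty, a contradiction. \epf

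\begin{thebibliography}{99}

\bibitem{Am18} Y.~Ameur, \emph{Repulsion in low temperature $\beta$-ensembles}, Commun. Math. Phys. \textbf{359} (2018), 1079--1089.

\bibitem{AS21} S.~Armstrong and S.~Serfaty, \emph{Local laws and rigidity for Coulomb gases at any temperature}, Ann. Probab. \textbf{49} (2021), 46--121.

\bibitem{BBNY} R.~Bauerschmidt, P.~Bourgade, M.~Nikula and H.-T.~Yau, \emph{The two-dimensional Coulomb plasma: quasi-free approximation and central limit theorem}, Adv. Theor. Math. Phys. \textbf{23} (2019), 841--1002.

\bibitem{BL26} J.~Boursier and T.~Lebl\'e, \emph{Existence of a fluid phase for the two-dimensional one-component plasma}, arXiv:2611.17174.

\bibitem{BM05} P.R.~Buenzli and Ph.A.~Martin, \emph{Microscopic origin of universality in Casimir forces}, J. Stat. Phys. \textbf{119} (2005), 273--307.

\bibitem{CFTW} T.~Can, P.J.~Forrester, G.~T\'ellez and P.~Wiegmann, \emph{Exact and asymptotic features of the edge density profile for the one component plasma in two dimensions}, arXiv:1310.3130.

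\bibitem{DGIL} P.~Di~Francesco, M.~Gaudin, C.~Itzykson and F.~Lesage, \emph{Laughlin's wave functions, Coulomb gases and expansions of the discriminant}, Int. J. Mod. Phys. A \textbf{9} (1994), 4257--4351.

\bibitem{DRR} J.~Dubail, N.~Read and E.H.~Rezayi, \emph{Edge-state inner products and real-space entanglement spectrum of trial quantum Hall states}, Phys. Rev. B \textbf{86} (2012), 245310.

\bibitem{JS04} B.~Jancovici and L.~\v{S}amaj, \emph{Screening of classical Casimir forces by electrolytes in semi-infinite geometries}, J. Stat. Mech. (2004), P08006.

\bibitem{Ja12} S.~Jansen, \emph{Fermionic and bosonic Laughlin state on thick cylinders}, J. Math. Phys. \textbf{53} (2012), 123306; numbering as in arXiv:1109.4022.

\bibitem{JLS} S.~Jansen, E.H.~Lieb and R.~Seiler, \emph{Symmetry breaking in Laughlin's state on a cylinder}, Commun. Math. Phys. \textbf{285} (2009), 503--535.

\bibitem{La83} R.B.~Laughlin, \emph{Anomalous quantum Hall effect: an incompressible quantum fluid with fractionally charged excitations}, Phys. Rev. Lett. \textbf{50} (1983), 1395--1398.

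\bibitem{LS18} T.~Lebl\'e and S.~Serfaty, \emph{Fluctuations of two dimensional Coulomb gases}, Geom. Funct. Anal. \textbf{28} (2018), 443--508.

\bibitem{LT86} E.H.~Lieb and W.E.~Thirring, \emph{Universal nature of van der Waals forces for Coulomb systems}, Phys. Rev. A \textbf{34} (1986), 40--46.

\bibitem{SF26} B.-J.~Shen and P.J.~Forrester, \emph{Large $N$ expansions of the partition function for Coulomb systems on the surface of a cylinder}, arXiv:2609.12487.

\bibitem{Si67} Z.~\v{S}id\'ak, \emph{Rectangular confidence regions for the means of multivariate normal distributions}, J. Amer. Statist. Assoc. \textbf{62} (1967), 626--633.

\bibitem{Th24} E.~Thoma, \emph{Overcrowding and separation estimates for the Coulomb gas}, Comm. Pure Appl. Math. \textbf{77} (2024), 3227--3276.

\end{thebibliography}

\end{document}
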